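# Asymptotic Independence of Möbius Statistics of Growing Order in Tests of Mutual or Serial Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint null distribution of the distance covariance and Hilbert-Schmidt independence criterion (*HSIC*) statistics attached to subsets of $p$ random vectors is studied. For fixed $p$, these statistics are known to converge to independent Gaussian quadratic forms. Here both $p$ and the maximal cardinality $q$ of the subsets may grow with the sample size $n$. A necessary and sufficient condition for the limit theorem is obtained. For identically distributed components, it yields a critical order $\kappa\log n$ with an explicit constant $\kappa$. Beyond this order, the statistics are asymptotically dependent under any normalization. A finite sample bound is proved for the joint distribution function of the whole collection. It is logarithmic in the number of subsets, involves no condition on dimensions or eigenvalue decay, and leads to sharp thresholds for simultaneous approximation. The critical order $\kappa\log n$ also governs tests of serial independence. For distance covariance with uniform marginals, the limit theorem holds if and only if $3^q=o(n)$.

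**Keywords:** Distance covariance, Hilbert-Schmidt independence criterion, Möbius transformation, phase transition, serial independence

## 1. Introduction

The Möbius transformation splits the hypothesis of mutual independence of $p$ random vectors into one sub-hypothesis for each subset of components. It is useful mainly because the corresponding statistics are asymptotically independent. This property goes back to Deheuvels (1981) and was developed by Ghoudi et al. (2001) and Genest and Rémillard (2004). Bilodeau and Guetsop Nangue (2017, Theorems 6 and 8) established it for *HSIC* statistics with $p$ fixed, in the mutual and serial cases. They left the question open for distance covariance. They also reported inflated levels, especially for $p>4$, when $p$-values are combined as if they were independent.

For fixed $p$, the distance covariance theory was later developed by Böttcher et al. (2019), Chakraborty and Zhang (2019), and Berschneider and Böttcher (2019). The last authors computed exact variances and warned that the limiting variance can be much too small for large subsets. Bücher and Pakzad (2024, 2025) let $p$ grow. They obtained limits for sums and maxima of copula-based Möbius statistics of a fixed order, and noted that some of their arguments extend to slowly growing orders. For maxima of many degenerate $U$-statistics with known kernels, sufficient conditions for Gaussian and Gaussian chaos approximations were given by Imai and Koike (2025) and Cai and Hu (2026). None of these works determines the order of interaction up to which the limit theorem remains true. That order is determined in this paper, for the usual empirically centered statistics.

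The obstruction comes from the diagonal of the kernel matrices, which contributes a sum of $n$ random products. Phase transitions of such sums are known from the random energy model; see Bovier et al. (2002), Ben Arous et al. (2005), and Kabluchko (2009). The main task here is to show that this one sum decides the joint behavior of the statistics. It has to control the off-diagonal terms, the empirical centering, and the interaction between subsets all the way up to its own threshold.

Section 2 fixes the notation. Section 3 gives the exact criterion, the critical order, and the results for the whole collection. Consequences for combined $p$-values are drawn in Section 4. Serial independence is treated in Section 5, and an example is worked out in Section 6. Proofs are in the appendix.

## 2. Möbius Transformation

Let $Z_k=(Z_k^{(1)},\ldots,Z_k^{(p)})$, $k=1,\ldots,n$, be independent and identically distributed. The components $Z^{(j)}\in\mathbb R^{d_j}$ are assumed mutually independent. Their characteristic functions are $f^{(j)}$, with empirical versions $f_n^{(j)}$. Let $\mathcal I_{p,q}$ be the family of subsets $B$ of $\{1,\ldots,p\}$ with $2\le|B|\le q$, where $2\le q\le p$. The Möbius process and the dependence statistic of $B$ are

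$$R_{nB}(t)=\frac1{\sqrt n}\sum_{k=1}^n\prod_{j\in B}\Big[e^{i\langle t^{(j)},Z_k^{(j)}\rangle}-f_n^{(j)}(t^{(j)})\Big],\qquad W_{nB}=\frac1n\int|R_{nB}|^2\prod_{j\in B}dw^{(j)}.$$

Throughout, each $w^{(j)}$ is a symmetric $\sigma$-finite measure such that

$$0<\int\big(1-|f^{(j)}|^2\big)\,dw^{(j)}<\infty.\tag{1}$$

For *HSIC*, $w^{(j)}$ is a probability measure and finiteness is automatic. For distance covariance of index $\alpha\in(0,2)$, finiteness means $\mathbb E|Z^{(j)}|^\alpha<\infty$.

The functions $g\in L^2(w^{(j)})$ with $g(-t)=\overline{g(t)}$ form a real Hilbert space. It contains the centered variable $\xi_k^{(j)}=e^{i\langle\cdot,Z_k^{(j)}\rangle}-f^{(j)}$, whose covariance operator is denoted $\Sigma_j$. Multiplying $w^{(j)}$ by a constant only rescales the statistics, so it is assumed that $\operatorname{tr}\Sigma_j^2=1$. Define

$$D_j=\|\xi_1^{(j)}\|^2,\qquad \tau_j=\mathbb ED_j=\operatorname{tr}\Sigma_j\ge1.$$

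In terms of the doubly-centered kernel $\tilde k$ of the component,

$$D_j=\tilde k(Z_1^{(j)},Z_1^{(j)})\big/\big[\mathbb E\tilde k(Z_1^{(j)},Z_2^{(j)})^2\big]^{1/2}.$$

This variable is positive, since $\xi_1^{(j)}=0$ would force $|f^{(j)}|=1$ almost everywhere. For a nonempty set $B$, put

$$\xi_{kB}=\bigotimes_{j\in B}\xi_k^{(j)},\qquad \Sigma_B=\bigotimes_{j\in B}\Sigma_j,\qquad D_B=\prod_{j\in B}D_j,\qquad\tau_B=\prod_{j\in B}\tau_j.$$

Let $G_B$ be independent centered Gaussian vectors with covariances $\Sigma_B$, and let $W_B=\|G_B\|^2$. These are the limits in Bilodeau and Guetsop Nangue (2017). Each $W_B$ has mean $\tau_B$ and variance 2. For a family $\mathcal F\subseteq\mathcal I_{p,q}$, define

$$\Delta_n(\mathcal F)=\sup_x\Big|P(nW_{nB}\le x_B,\ B\in\mathcal F)-\prod_{B\in\mathcal F}P(W_B\le x_B)\Big|.\tag{2}$$

Both $p$ and $q$ may depend on $n$. The *limit theorem* is said to hold if, for every fixed $r$, $\Delta_n(\mathcal F)\to0$ uniformly over the families $\mathcal F\subseteq\mathcal I_{p,q}$ with at most $r$ members. For fixed $p=q$ and fixed marginals, this is the joint weak convergence of the statistics $nW_{nB}$ to the independent variables $W_B$.

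## 3. Asymptotic Distribution

### 3.1 An Exact Criterion

The results are expressed through

$$L_{nB}=\mathbb E\,\frac{D_B^2}{n+D_B},\qquad L_n=\max_{B\in\mathcal I_{p,q}}L_{nB}.\tag{3}$$

The following condition excludes degenerate marginals.

**(A)** The pairs formed by the law of $Z^{(j)}$ and the measure $w^{(j)}$ belong to a finite list which does not depend on $n$. For each pair, $D_j$ is not almost surely constant and $\Sigma_j$ has rank at least two.

The rank condition is equivalent to $\tau_j>1$. For a weight with full support, it says that $Z^{(j)}$ is not concentrated on two points. No moment beyond (1) is required.

**Theorem 1** *Under (A), the limit theorem holds if and only if $L_n\to0$. If $L_n\not\to0$, it already fails for families consisting of one subset.*

There is no restriction on $p$. The theorem also shows that convergence of all the individual statistics implies their asymptotic independence.

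### 3.2 The Critical Order

The criterion becomes explicit under the next condition.

**(B)** Condition (A) holds with a list of one pair, and $D=D_1$ satisfies $\mathbb ED^\theta<\infty$ for some $\theta>1$.

Define the positive constant

$$\kappa=\sup_{1<\theta\le2}\frac{\theta-1}{\log\mathbb ED^\theta}.\tag{4}$$

**Theorem 2** *Assume (B).*

(i) *If $\limsup q/\log n<\kappa$, then $L_n=O(n^{-\delta})$ for some $\delta>0$, and the limit theorem holds.*

(ii) *If $\liminf q/\log n>\kappa$, then $L_n\to\infty$. Moreover, there are distinct $B,B'\in\mathcal I_{p,q}$, depending on $n$, such that*

$$\liminf_{n\to\infty}\ \sup_{x,y}\big|P(W_{nB}\le x,W_{nB'}\le y)-P(W_{nB}\le x)P(W_{nB'}\le y)\big|>0.$$

The last quantity is invariant under strictly increasing transformations of each statistic. Above the critical order, no correction of the marginal distributions can therefore restore independence.

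### 3.3 The Whole Collection

A global test uses all $r=|\mathcal I_{p,q}|$ statistics at once. The next bound assumes only (1). Marginals, weights, and dimensions are otherwise arbitrary. Let $D^*=\max_{1\le|B|\le q}D_B$.

**Theorem 3** *There is a universal constant $C$ such that, for every $\varepsilon\in(0,1/2]$ with $L_n\le\varepsilon^4$,*

$$\Delta_n(\mathcal I_{p,q})\le C\varepsilon^{1/10}\log(r/\varepsilon)+nP(D^*>\varepsilon^2n).\tag{5}$$

For fixed $p$ and fixed marginals, $L_n$ and the last term of (5) tend to zero by dominated convergence. Theorem 3 thus contains Theorem 6 of Bilodeau and Guetsop Nangue (2017) and its analogue for distance covariance.

The last term of (5) reflects a second obstruction. A single observation may be extreme for some subset, although this is unlikely for any given subset. The following theorem shows that (5) gives the correct threshold in two regimes.

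**Theorem 4** *Assume (B) and one of the following.*

(a) *All subsets are used, that is $q=p$, and*
$$\kappa^*=\min\Big\{\kappa,\ \sup_{\theta>1}\frac{\theta-1}{\log\mathbb E\max(1,D)^\theta}\Big\}.$$

(b) *$D$ is bounded, $p/q\to\infty$, $\log p=n^{o(1)}$, and*
$$\kappa^*=\min\{\kappa,\ 1/\log\operatorname{ess\,sup}D\}.$$

*Then $\Delta_n(\mathcal I_{p,q})\to0$ if $\limsup q/\log n<\kappa^*$, whereas $\liminf\Delta_n(\mathcal I_{p,q})>0$ if $\liminf q/\log n>\kappa^*$.*

## 4. Combining p-values

Let $F_B$ be the distribution function of $W_B$, and let $\hat p_{nB}=1-F_B(nW_{nB})$. Tippett's test of nominal level $\alpha'$ rejects when

$$\min_{B\in\mathcal I_{p,q}}\hat p_{nB}<1-(1-\alpha')^{1/r}.$$

This is also the event that some bar of the dependogram exceeds its asymptotic critical value. By (2), the level of this test differs from $\alpha'$ by at most $\Delta_n(\mathcal I_{p,q})$, and hence by at most the bound (5). Since the thresholds in (2) are arbitrary, the same bound holds when the level is allocated unequally among subsets. Fisher's combination of any fixed number of these $p$-values has its usual chi-squared limit whenever the limit theorem holds.

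These statements concern $p$-values computed from the limiting laws. Global tests calibrated entirely by randomization control their level at every order and are not affected by the negative results.

## 5. Tests of Serial Independence

Let $Y_1,Y_2,\ldots$ be independent and identically distributed. Set $Z_k^{(j)}=Y_{k+j-1}$, and use the same weight, satisfying (1), for all $j$. The statistics are defined as in Section 2, although the vectors $Z_k$ now overlap. The *serial limit theorem* is the limit theorem restricted to subsets containing 1. The quantities $L_n$ and $\kappa$ depend only on the law of $Y_1$ and on the weight, and are unchanged.

**Theorem 5**

(i) *If $p^4L_n\to0$, the serial limit theorem holds. Under (B), this is the case when $p=n^{o(1)}$ and $\limsup q/\log n<\kappa$.*

(ii) *Under (B), the serial limit theorem fails if $\liminf q/\log n>\kappa$.*

For fixed $p$, part (i) extends Theorem 8 of Bilodeau and Guetsop Nangue (2017) to distance covariance under the sole moment condition $\mathbb E|Y_1|^\alpha<\infty$. For subsets of cardinality two, see Davis et al. (2018).

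## 6. Application to Uniform Marginals

Consider distance covariance of index 1 with components uniform on $(0,1)$. Direct integration gives $\tilde k(z,z)=2(z-1/2)^2+1/6$ and $\mathbb E\tilde k(Z_1,Z_2)^2=2/45$. Hence

$$\mathbb ED=\sqrt{5/2},\qquad\mathbb ED^2=3,\qquad\mathbb ED^3=29\sqrt{10}/14<8,\qquad\operatorname{ess\,sup}D=\sqrt{10}.$$

For $|B|=q$, the mean of $D_B$ under the law with density $D_B^2/3^q$ is less than $3^q$. Jensen's inequality under this law gives the lower bound in

$$\frac{3^q}{n+3^q}\le L_n\le\frac{3^q}n.$$

By Theorem 1, the limit theorem holds if and only if $3^q=o(n)$. In particular, $\kappa=1/\log3$.

Since $\mathbb E\max(1,D)^3<9$, the threshold in case (a) of Theorem 4 is also $\log_3n$. In case (b), it drops to $2\log_{10}n$, so the two obstructions are distinct. These orders are small for common sample sizes: $\log_3100$ is about 4.2.

## 7. Conclusion

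The range of validity of the joint limit theorem for Möbius statistics is characterized by the single condition $L_n\to0$. The critical order is logarithmic in $n$, and in the mutual case asymptotic independence itself is lost beyond it.

Some questions remain. The exponent $1/10$ in (5) has not been optimized. Theorems 4 and 5 do not decide the boundary cases. Fisher's combination of a growing number of $p$-values is not controlled by the distance (2) and may have a smaller threshold.

## Appendix A: Proofs

The letter $C$ denotes constants, which are universal in Lemmas 6 and 7 and in the proof of Theorem 3. Inequalities between vectors are componentwise. All asymptotic arguments apply equally along subsequences. Write

$$S_B=n^{-1/2}\sum_{k=1}^n\xi_{kB},\qquad D_{kB}=\|\xi_{kB}\|^2,\qquad\psi_n(x)=\frac{x^2}{n+x}.$$

The function $\psi_n$ is increasing and convex, and $\psi_n(ax)\le a^2\psi_n(x)$ for $a\ge1$. Also,

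$$\tfrac12\min(x,x^2/n)\le\psi_n(x)\le\min(x,x^2/n)\le n^{1-\theta}x^\theta,\qquad1\le\theta\le2.\tag{6}$$

By Jensen's inequality, $L_{nB}$ increases with $B$, and $\psi_n(\tau_B)\le L_{nB}$. Since $\tau_B\ge1$, the latter gives

$$\tau_B^2\le2nL_{nB}\quad\text{whenever }L_{nB}<1/2.\tag{7}$$

For independent real variables $X_a$, truncation at $n$ and (6) give

$$\mathbb E\Big|\frac1n\sum_a(X_a-\mathbb EX_a)\Big|\le\sqrt{2\ell}+4\ell,\qquad\ell=\frac1n\sum_a\mathbb E\psi_n(|X_a|).\tag{8}$$

Three classical results are used.

1. If $U_k$ are independent centered vectors in a Hilbert space, with $\|U_k\|\le b$ and $\sum\mathbb E\|U_k\|^2\le\sigma^2$, then the Rosenthal inequality of Pinelis (1994, Theorem 4.1) implies
$$\mathbb E\Big\|\sum U_k\Big\|^m\le(Cm)^m\sigma^2\max(\sigma,b)^{m-2},\qquad m\ge2.\tag{9}$$

2. Bounded increasing functions of independent real variables are nonnegatively correlated (Harris, 1960).

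3. Let independent and identically distributed real variables have log-Laplace transform $\Lambda$, with convex conjugate $\Lambda^*$. The probability that the mean of $\nu$ of them lies in a fixed neighborhood of $x$ is at least $\exp\{-\nu\Lambda^*(x)-o(\nu)\}$. This is Cramér's lower bound, which needs no moment condition (Dembo and Zeitouni, 1998, Theorem 2.2.3).

**Lemma 6** *Let $W=(\|G_B\|^2)_{B\in\mathcal F}$, where the $G_B$ are $r$ independent centered Gaussian vectors whose covariances satisfy $\operatorname{tr}\Sigma_B^2=1$. For $0<\gamma\le1/2$ and all $x$,*
$$P(W\le x+\gamma)-P(W\le x)\le C[\gamma\log(r/\gamma)]^{1/3}.$$

**Proof** A centered coordinate has the form $V=\sum\lambda_a(N_a^2-1)$, with $N_a$ independent standard normal, $\lambda_a\ge0$, and $\sum\lambda_a^2=1$. It satisfies $\mathbb Ee^{V/4}\le C$, so $\mathbb E[V;V>K]\le Ce^{-K/8}$ for $K>0$.

Let $\Gamma=\sum\lambda_a^2N_a^2$. Gaussian integration by parts gives $\mathbb E[Vg(V)]=2\mathbb E[\Gamma g'(V)]$. With $g(v)=\min\{(v-y)_+,\gamma\}$, this yields

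$$2\,\mathbb E[\Gamma;\,y<V\le y+\gamma]\le\gamma\big[KP(V>y)+Ce^{-K/8}\big].$$

For $\rho>0$,
$$P(\Gamma\le\rho)\le e\,\mathbb Ee^{-\Gamma/\rho}\le e(1+2/\rho)^{-1/2}\le2\sqrt\rho.$$
Both $V$ and $\Gamma$ increase with the $N_a^2$. Harris's inequality therefore gives $P(V>y,\Gamma\le\rho)\le2\sqrt\rho\,P(V>y)$.

Take $K=8\log(r/\gamma)$, $\delta=(\gamma K)^{1/3}$, and $\rho=\delta^2$. Splitting according to whether $\Gamma\le\rho$,

$$P(y<V\le y+\gamma)\le3\delta P(V>y)+C\delta/r.$$

One may assume $\delta\le1/6$. The left side is then at most $6\delta P(V>y+\gamma)+C\delta/r$. By a union bound, the difference in the lemma is at most

$$6\delta\sum_BP(W_B>x_B+\gamma)\prod_{A\ne B}P(W_A\le x_A+\gamma)+C\delta.$$

The sum is the probability of exactly one exceedance, so it is at most 1. ■

The next proof uses Lindeberg's replacement method. Bounding derivatives by weights which are stable under small shifts is an idea of Chernozhukov et al. (2013). Rosenthal inequalities in Hilbert spaces are used in a similar replacement by Cai and Hu (2026).

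**Lemma 7** *Let $X=(X_B)_{B\in\mathcal F}$ have $r$ centered, mutually uncorrelated components in real separable Hilbert spaces, with covariances satisfying $\operatorname{tr}\Sigma_B^2=1$. Let $0<\varepsilon\le1/2$, and assume $\mathbb E\psi_n(\|X_B\|^2)\le\varepsilon^4$ for all $B$. For independent copies $X_1,\ldots,X_n$, put*
$$\tilde S_B=n^{-1/2}\sum_kX_{kB}\,\mathbb I\{\|X_{kB}\|^2\le\varepsilon^2n\}.$$
*Then, with $W$ as in Lemma 6,*
$$\sup_x\big|P(\|\tilde S_B\|^2\le x_B,\ B\in\mathcal F)-P(W\le x)\big|\le C\varepsilon^{1/10}\log(r/\varepsilon).$$
*If $r$ is bounded and $\max_B\mathbb E\psi_n(\|X_B\|^2)\to0$, the same distance for the untruncated sums tends to zero.*

**Proof** Put $m=3\log(r/\varepsilon)$ and $\tau_B=\operatorname{tr}\Sigma_B$. One may assume that $m\varepsilon^{1/10}$ is below a small universal constant, since otherwise the bound is trivial. As in (7), $1\le\tau_B^2\le2n\varepsilon^4$. Thus $G=(G_B)$ has the same covariances as $X$, and
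$$\mathbb E\psi_n(\|G_B\|^2)\le3\tau_B^2/n\le6\varepsilon^4.$$

*Truncation.* Let $\chi$ stand for either $X$ or $G$. Define
$$\chi'_B=\chi_B\,\mathbb I\{\|\chi_B\|^2>\varepsilon^2n\},\qquad\zeta_B=(\chi_B-\chi'_B)/\sqrt n,\qquad\Theta_B=\mathbb E\,\chi'_B\otimes\chi'_B.$$
Then $\|\zeta_B\|\le\varepsilon$ and $n\mathbb E\,\zeta_B\otimes\zeta_B\le\Sigma_B$. Since $\psi_n(x)\ge\varepsilon^2x/2$ for $x>\varepsilon^2n$, and by (6),

$$\operatorname{tr}\Theta_B=\tau_B-n\mathbb E\|\zeta_B\|^2\le C\varepsilon^2,\qquad n\|\mathbb E\zeta_B\|\le C\varepsilon,\qquad n\mathbb E\|\zeta_B\|^4\le C\varepsilon^4.\tag{10}$$

Let $V$ be a sum of at most $n$ independent vectors $\zeta$ of either type. For a bounded operator $Q$, (9) and (10) give

$$\big(\mathbb E\|QV_B\|^m\big)^{1/m}\le Cm\big(\|Q\Sigma_B^{1/2}\|_{HS}+\varepsilon\|Q\|\big).\tag{11}$$

*Increments.* Let $\zeta$ be independent of $V$, and put
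$$\delta_B=\|V_B+\zeta_B\|^2-\|V_B\|^2=2\langle V_B,\zeta_B\rangle+\|\zeta_B\|^2.$$
For fixed $z$ with $\|z\|\le\varepsilon$, (9) gives
$$\mathbb E|\langle V_B,z\rangle|^m\le(Cm)^m\varepsilon^{m-2}\big(\langle\Sigma_Bz,z\rangle+\langle\mathbb EV_B,z\rangle^2\big).$$
At $z=\zeta_B$, the last factor has mean at most $C/n$, because $\operatorname{tr}\Sigma_B^2=1$. Together with (10), this shows that

$$n\mathbb E|\delta_B|^m\le(C_1m)^m\varepsilon^{m-2}\tag{12}$$

for a universal $C_1$. Next, let
$$M=1+\max_B\Big(\|\Sigma_B^{1/2}V_B\|+\varepsilon^{-1}\|\Theta_B^{1/2}V_B\|+\varepsilon^{-1}|\langle V_B,n\mathbb E\zeta_B\rangle|\Big).$$
By (10), (11), and $r^{1/m}\le e$, one has $\mathbb EM^2\le Cm^2$. Given $V$, the variable
$$\sqrt n\,\delta_B-2\langle V_B,\chi_B\rangle=-2\langle V_B,\chi'_B\rangle+\sqrt n\|\zeta_B\|^2$$
has $L^2$ norm at most $C\varepsilon M$. The components of $\chi$ are uncorrelated, so

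$$\begin{aligned}\big|n\mathbb E[\delta_B\mid V]-\tau_B\big|&\le C\varepsilon M,\\ \big|n\mathbb E[\delta_A\delta_B\mid V]-4\,\mathbb I\{A=B\}\|\Sigma_B^{1/2}V_B\|^2\big|&\le C\varepsilon M^2.\end{aligned}\tag{13}$$

*Smoothing.* Set $\beta=\varepsilon^{-3/10}/m$ and $t=eC_1m\varepsilon$, so that $\beta\ge1$ and $\beta t\le1$. Define
$$u(y)=\sum_Be^{\beta(y_B-x_B)},\qquad F(y)=e^{-u(y)},\qquad\pi_B(y)=e^{\beta(y_B-x_B)}/u(y).$$
Then $\sum_B|\partial_BF|\le\beta$ and $\sum_{A,B}|\partial_A\partial_BF|\le C\beta^2$.

Suppose $\max_B|\delta_B|\le t$. On $[0,1]$, the function $s\mapsto u(y+s\delta)$ is at least $u(y)/e$. Its derivative of order $j$ is bounded by $e\beta^ju(y)\sum\pi_B(y)|\delta_B|^j$. By Hölder's inequality, the third derivative of $F(y+s\delta)$ is then bounded by $C\beta^3\sum\pi_B(y)|\delta_B|^3$.

If instead $\max_B|\delta_B|>t$, the remainder of the second order Taylor expansion of $F(y+\delta)$ is at most $C\max_B(\delta_B/t)^2$. In both cases, this remainder is at most
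$$C\beta^3t\sum_B\pi_B(y)\delta_B^2+C\sum_B|\delta_B/t|^m.$$
Take $y_B=\|V_B\|^2$. By (12) and (13), the expected remainder is at most
$$Cn^{-1}\big(\beta^3tm^2+re^{-m}\varepsilon^{-2}\big)\le Cn^{-1}\beta^3m^3\varepsilon.$$
By (13), the expected terms of orders one and two are the same for both types of $\zeta$, up to an error of the same size. Replacing the $n$ summands one at a time therefore changes the expectation of $F$ by at most $C\beta^3m^3\varepsilon=C\varepsilon^{1/10}$.

*End of the proof.* Since $\mathbb E\|G_B\|^{2m}\le(Cm\tau_B)^m$, the probability that the truncation affects some Gaussian summand is at most
$$nr(Cm/\sqrt n)^m\le r(Cm\varepsilon)^m\le\varepsilon.$$
Here $n^{-1}\le2\varepsilon^4$ and $m\ge4$ were used. With $\gamma=m/\beta=m^2\varepsilon^{3/10}$,
$$\mathbb I\{y\le x-\gamma\}-\varepsilon\le F(y)\le\mathbb I\{y\le x+\gamma\}+\varepsilon.$$
By Lemma 6, a shift of $2\gamma$ costs at most $C(\gamma m)^{1/3}=Cm\varepsilon^{1/10}$. This proves the bound.

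Finally, the truncation affects some $X_{kB}$ with probability at most $2r\varepsilon^{-4}\max_B\mathbb E\psi_n(\|X_B\|^2)$. The last assertion follows by letting $n\to\infty$ and then $\varepsilon\to0$. ■

The empirical centering is handled by the expansion of Ghoudi et al. (2001),
$$R_{nB}=\sum_{A\subseteq B}(-n^{-1/2})^{|A|}\Big(\bigotimes_{j\in A}S_{\{j\}}\Big)\otimes S_{B\setminus A},\qquad S_\emptyset=\sqrt n.$$
Recall that $nW_{nB}=\|R_{nB}\|^2$. If $\|S_{\{j\}}\|\le K\sqrt{\tau_j}$ for all $j\in B$, and $|B|K\le\sqrt n$, then

$$\|R_{nB}-S_B\|\le K^2\sqrt{\tau_B/n}+\sum_{\emptyset\ne A\subsetneq B}(K/\sqrt n)^{|A|}\sqrt{\tau_A}\,\|S_{B\setminus A}\|.\tag{14}$$

The coefficients $(K/\sqrt n)^{|A|}$ add up to at most $2|B|K/\sqrt n$.

**Lemma 8** *In the mutual and serial cases, $|B|^2\tau_B=o(\sqrt n)$ implies $nW_{nB}-\|S_B\|^2\to0$ in probability.*

**Proof** In both cases, $\xi_{1A},\ldots,\xi_{nA}$ are uncorrelated, so $\mathbb E\|S_A\|^2=\tau_A$ for $A\ne\emptyset$. For fixed $b$ and $K=b|B|^{1/2}$, (14) applies with probability at least $1-b^{-2}$. Its right side has mean $O(|B|^{3/2}\sqrt{\tau_B/n})$. Since $\|S_B\|=O_P(\sqrt{\tau_B})$, the result follows. ■

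**Proof [Theorem 1]** It is first shown that, under (A),

$$L_{nB}=O(1)\quad\text{implies}\quad|B|^2\tau_B=o(\sqrt n).\tag{15}$$

Only the case $|B|\to\infty$ needs proof. By the strict Jensen inequality, $\mathbb E(D_j/\tau_j)^{1/2}\le\rho$ for a constant $\rho<1$. Under the law with density $D_B/\tau_B$, the mean of $(D_B/\tau_B)^{-1/2}$ is thus at most $\rho^{|B|}$. Under that law, $D_B\ge\tau_B\rho^{-|B|}$ with probability tending to one. Hence, eventually,
$$L_{nB}\ge\tfrac14\tau_B\min\{1,\tau_B\rho^{-|B|}/n\}.$$
As $\tau_B\to\infty$, this forces $\tau_B^2/n=O(\rho^{|B|})$, which proves (15).

If $L_n\to0$, apply the last assertion of Lemma 7 to $X_B=\xi_{1B}$. These vectors are uncorrelated, because one of two distinct sets contains an index absent from the other. Then (15) and Lemmas 8 and 6 give the limit theorem.

Conversely, suppose that the limit theorem holds for single subsets, but that $L_n\ge c>0$ along a subsequence. Choose $B$, with $|B|\le q$, minimal for inclusion subject to $L_{nB}\ge c$. Dominated convergence and the finiteness of the list in (A) give $|B|\to\infty$. Applying (15) to $B$ with one element removed shows that $|B|^2\tau_B=o(\sqrt n)$.

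By the rank condition, $\lambda=\|\Sigma_B\|\to0$. Hence $W_B-\tau_B\Rightarrow N(0,2)$. By Lemma 8, the same limit holds for

$$\|S_B\|^2-\tau_B=U+T,\qquad U=\frac1n\sum_{k\ne l}\langle\xi_{kB},\xi_{lB}\rangle,\quad T=\frac1n\sum_kD_{kB}-\tau_B.\tag{16}$$

Since $\mathbb EU^2=2(1-1/n)$, the sequence $T$ is tight.

*Step 1: $L_{nB}$ is bounded.* Let $h(x)=e^{-x}-1+x$ and $H(s)=n\mathbb Eh(sD_B/n)$. The function $h(x)/x^2$ is decreasing and comparable to $1/(1+x)$. Thus $H(1)$ is comparable to $L_{nB}$, and $H(as)\le a^2H(s)$ for $a\ge1$. Uniformly for bounded $s\ge0$,

$$\log\mathbb Ee^{-sT}=H(s)+O(\tau_B^2/n)=H(s)+o(1).\tag{17}$$

If $H(1)\to\infty$ along a subsequence, there are $s_n\to0$ with $H(s_n)=1$. Then $e^{-s_nT}$ tends to 1 in probability and is bounded in $L^2$, while its mean tends to $e$. This is impossible.

*Step 2: $U^2$ is uniformly integrable.* Let $\xi'_k$ be $\xi_{kB}\mathbb I\{D_{kB}\le n\}$ minus its mean, and define $U'$ from the $\xi'_k$ as in (16). The covariance of $\xi'_k$ is at most $\Sigma_B$. The covariance of $\xi_{kB}-\xi'_k$ has trace at most $2L_{nB}$. Consequently,
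$$\mathbb E(U-U')^2\le C\lambda L_{nB}\to0.$$
Put $g_{kl}=\langle\xi'_k,\xi'_l\rangle$. In the fourth moment of $U'$, terms in which some index occurs only once vanish. Therefore,
$$\mathbb EU'^4\le C\Big[(\mathbb Eg_{12}^2)^2+\mathbb Eg_{12}g_{23}g_{34}g_{41}+\frac{\mathbb Eg_{12}^2g_{13}^2+\mathbb Eg_{12}^2|g_{13}g_{23}|}n+\frac{\mathbb Eg_{12}^4}{n^2}\Big].$$
The first two terms are at most $(\operatorname{tr}\Sigma_B^2)^2=1$. The others are bounded because $\mathbb E[g_{13}^2\mid\xi'_1]\le\|\xi'_1\|^2\le4n$ and $|g_{12}|\le4n$. This proves the claim.

*Step 3: $T\to0$.* For fixed real $t$, independence and $\mathbb E\xi_{kB}=0$ give
$$|\mathbb EUe^{itT}|\le n\big\|\mathbb E\,\xi_{1B}(e^{itD_B/n}-1)\big\|^2\le n\lambda\,\mathbb E|e^{itD_B/n}-1|^2=O(\lambda L_{nB})\to0.$$
Let $(U_0,T_0)$ be a subsequential weak limit of $(U,T)$. By Step 2, $\mathbb EU_0^2=2$ and $\mathbb EU_0e^{itT_0}=0$ for all $t$, so $\mathbb E[U_0\mid T_0]=0$. Since $U_0+T_0$ is $N(0,2)$, it follows that $\mathbb ET_0^2=0$.

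Thus $T\to0$ in probability. By (17) and Step 1, $e^{-T}$ is bounded in $L^2$, so its mean tends to 1. Then $H(1)\to0$, which contradicts $L_{nB}\ge c$. ■

**Proof [Theorem 2]** Let $\tau=\mathbb ED>1$ and $\Lambda(\theta)=\log\mathbb ED^\theta$. The function $\Lambda$ is convex and lower semicontinuous, and $\Lambda(\theta)>\theta\log\tau$ for $\theta>1$. The supremum (4) is therefore attained at some $\theta_0\in(1,2]$, and

$$2\kappa\log\tau<1.\tag{18}$$

By (6), $L_n\le n^{1-\theta_0}e^{q\Lambda(\theta_0)}$. This and Theorem 1 prove (i).

For (ii), let $g(\theta)=1-\theta+c\Lambda(\theta)$. Choose $c>\kappa$ so close to $\kappa$ that
$$c<\liminf q/\log n,\qquad2c\log\tau<1,\qquad g(\theta_0)<g(1).$$
Then $g>0$ on $[1,2]$, and convexity gives $g\ge g(1)$ on $[0,1]$. Hence $\min_{[0,2]}g>0$.

Let $\nu=\lfloor c\log n\rfloor$, $B=\{1,\ldots,\nu\}$, and $B'=\{1,\ldots,\nu-1,\nu+1\}$. Put $K_n=n\mathbb E\min(1,D_B/n)^2$. Cramér's lower bound for the variables $\log D_j$ gives
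$$\liminf\frac{\log K_n}{\log n}\ge1+\sup_x\min_{0\le\theta\le2}\big[\theta(cx-1)-c\Lambda^*(x)\big]=\min_{[0,2]}g>0.$$
The equality uses $\Lambda^{**}=\Lambda$ and the minimax theorem, the bracket being concave in $x$ and affine in $\theta$ on a compact interval. By (6),

$$L_{nB}\ge K_n/2\to\infty.\tag{19}$$

Choose $a>n$ with $n\mathbb E\min(1,D_B/a)^2=1$. Then $a/n\ge\sqrt{K_n}\to\infty$. Put $\eta=\min(1,D_B/a)$ and $y=e^{-D_B/a}$, and define $\eta'$ and $y'$ likewise from $B'$. Let $\mu=\mathbb Ey=\mathbb Ey'$, so that $1-\mu\le\tau^\nu/a=o(n^{-1/2})$. Consider
$$M=\mu^{-n}\exp\Big(-\sum_kD_{kB}/a\Big),\qquad M'=\mu^{-n}\exp\Big(-\sum_kD_{kB'}/a\Big).$$
Both have mean 1. Their fourth moments are bounded, since $\mathbb Ey^4\le\mu^4+6\operatorname{Var}y\le\mu^4+6/n$.

For a large constant $b\ge1$, the probability that at least half of $D_1,\ldots,D_\nu$ exceed $b$ is at most $2^\nu P(D>b)^{\nu/2}=o(1/n)$. By exchangeability,
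$$n\mathbb E[\eta^2;D_\nu\le b]\ge1/2-o(1).$$
On the event $\{D_\nu\le b,\ D_{\nu+1}\ge1\}$, one has $\eta'\ge\eta/b$. Since $1-y\ge\eta/2$ and $1-y'\ge\eta'/2$,
$$n\operatorname{Cov}(y,y')\ge\frac n4\mathbb E\eta\eta'-o(1)\ge\frac{P(D\ge1)}{8b}-o(1).$$
It follows that $\mathbb EMM'=[1+\operatorname{Cov}(y,y')/\mu^2]^n$ has lower limit greater than 1. Every subsequential weak limit of $(M,M')$ thus has positive covariance.

By (16) and Lemma 8, $nW_{nB}=n^{-1}\sum_kD_{kB}+O_P(1)$. Hence $\mu^{-n}\exp(-n^2W_{nB}/a)=Me^{o_P(1)}$, and similarly for $B'$. If the supremum in (ii) tended to zero along a subsequence, these monotone functions of $W_{nB}$ and $W_{nB'}$ would have independent limits. This is a contradiction. ■

**Proof [Theorem 3]** Apply Lemma 7 to $X_B=\xi_{1B}$, with $m$ and $\gamma$ as in its proof. Again $m\varepsilon^{1/10}$ may be assumed small.

There are at most $3r$ sets with $1\le|A|\le q$, and each satisfies $L_{nA}\le\varepsilon^4$. Outside an event of probability $nP(D^*>\varepsilon^2n)$, one has $S_A=\tilde S_A$ for all of them. Take $K=Cm$ with $C$ large. By (11) with $Q$ the identity and Markov's inequality, all of them satisfy $\|\tilde S_A\|\le K\sqrt{\tau_A}$ outside an event of probability $3re^{-m}\le3\varepsilon$.

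Since $r\ge2^{q-2}$, one has $q\le Cm$, and $qK\le\sqrt n$ by (7). Outside the two events, (14) and (7) give, for all $B\in\mathcal I_{p,q}$,
$$\big|nW_{nB}-\|\tilde S_B\|^2\big|\le CqK^3\tau_B/\sqrt n\le Cm^4\varepsilon^2\le\gamma.$$
Lemmas 7 and 6 now yield (5). ■

**Proof [Theorem 4]** Let $\Lambda_+(\theta)=\log\mathbb E\max(1,D)^\theta$. In case (b), let $b=\operatorname{ess\,sup}D$. In both cases, $\log r\le n^{o(1)}$ when $q=O(\log n)$.

*Below the threshold.* Take $\varepsilon=n^{-\delta}$ with $\delta>0$ small. By Theorem 2, $L_n\le\varepsilon^4$ eventually. In case (a), $D^*\le\prod_j\max(1,D_j)$. For a suitable $\theta>1$, Markov's inequality gives
$$nP(D^*>\varepsilon^2n)\le\varepsilon^{-2\theta}n^{1-\theta}e^{p\Lambda_+(\theta)}\to0.$$
In case (b), $D^*\le b^q\le\varepsilon^2n$ eventually. Theorem 3 applies in both cases.

*Above the threshold.* Suppose that $\Delta_n(\mathcal I_{p,q})\to0$ along a subsequence. By Theorem 1, $L_n\to0$. By Theorem 2, one may assume that $q/\log n\to c\in(\kappa^*,\kappa]$. Thus $\kappa^*$ is the second number in its definition. Also $\tau^q=o(\sqrt n)$ by (18).

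It is claimed that, for some $\delta>0$,

$$nP(D^*>n^{1+\delta})\to\infty.\tag{20}$$

In case (b), choose $b'<b$ with $c\log b'>1$. Since $p/q\to\infty$, at least $q$ of the $D_j$ exceed $b'$ with probability tending to one. This gives (20).

In case (a), $D^*=\prod_j\max(1,D_j)$ whenever the product exceeds 1. Let $I(x)=\sup_{\theta\ge0}[\theta x-\Lambda_+(\theta)]$ be the upper tail rate function. It is convex and vanishes at $x_0=\mathbb E\log\max(1,D)>0$. For $c'\in(\kappa^*,c)$, the definition of $\kappa^*$ gives $I(1/c')\le1/c'$. Take $x=t/c'+(1-t)x_0$ with $t$ slightly smaller than $c'/c$. Then $cx>1$ and $cI(x)<1$, and Cramér's lower bound gives (20).

Let $v=np$ in case (a) and $v=b$ in case (b). Call an observation *exceptional* if $D^*>n^{1+\delta}$ and $\max_jD_j\le v$. Since $nP(\max_jD_j>v)\le\tau$, the probability $\pi$ of being exceptional satisfies $n\pi\to\infty$.

Condition on an exceptional value of $Z_1$. Let $B$ attain the maximum $D^*$, and put $s=D^*/n>n^\delta$. Then $|B|\ge2$ for large $n$. The following estimates are uniform in the exceptional value.

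Write $S_B=\xi_{1B}/\sqrt n+S'_B$. The inner product of the two summands is centered with variance at most $s$. Also $\|S'_B\|^2=\tau_B+O_P(1)$, by the decomposition (16) and by (8). Hence
$$\|S_B\|^2-\tau_B=s\,[1+o_P(1)].$$
By maximality of $B$, the conditional mean of $\|S_A\|^2$ is at most $s+\tau_B$ for every nonempty $A\subseteq B$. For singletons, it is at most $v/n+\tau$. So (14) applies with some $K=n^{o(1)}$, with probability tending to one, and
$$nW_{nB}-\|S_B\|^2=O_P\big(n^{-1/2+o(1)}(s+\tau_B)\big)=o_P(s).$$
Given that a specified observation is exceptional, the event $\max_B(nW_{nB}-\tau_B)>n^\delta/2$ therefore has probability $1-o(1)$.

Among the first $\lceil1/\pi\rceil$ observations, the expected number of exceptional ones is at most 2. There is at least one with probability at least $1-e^{-1}$. By a union bound, the above event has unconditional probability at least $1-e^{-1}-o(1)$. On the other hand,
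$$P\big(\max_B(W_B-\tau_B)>n^\delta/2\big)\le Cre^{-n^\delta/8}\to0.$$
This contradicts $\Delta_n(\mathcal I_{p,q})\to0$. ■

**Proof [Theorem 5]** (i) By (7), $p^2\tau_B=o(\sqrt n)$. By Lemmas 8 and 6, it suffices to treat the variables $\|S_B\|^2$. For subsets containing 1, the index sets $k-1+B$ are distinct for distinct pairs $(k,B)$. The vectors $\xi_{kB}$ are therefore uncorrelated.

Cut $\{1,\ldots,n\}$ into $N=\lceil n/p\rceil$ consecutive intervals $I_a$ of length $p$, the last possibly shorter. The sums $U_a=\sum_{k\in I_a}\xi_{kB}$ form a 1-dependent sequence. With $Q_{ab}=\langle U_a,U_b\rangle-\mathbb E\langle U_a,U_b\rangle$,
$$\|S_B\|^2-\tau_B=n^{-1}\sum_{a,b}Q_{ab}.$$
It is claimed that, uniformly over sets $\mathcal P$ of pairs,

$$\mathbb E\Big|n^{-1}\sum_{(a,b)\in\mathcal P}Q_{ab}\Big|\le C|\mathcal P|^{1/2}/N+o(1).\tag{21}$$

The pairs with $|a-b|\le1$ split into a bounded number of classes of independent terms. For them, $|\langle U_a,U_b\rangle|\le p\sum_{k\in I_a\cup I_b}D_{kB}$. Convexity gives $\mathbb E\psi_n(|\langle U_a,U_b\rangle|)\le4p^4L_n$, so these pairs contribute $o(1)$ by (8).

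For the remaining pairs, $\mathbb EQ_{ab}^2\le p^2$. Two such terms are orthogonal unless both indices of the second are within distance 1 of an index of the first. Each term is thus correlated with at most 36 terms. This proves (21).

Fix an integer $J$. Form $n'=\lfloor n/(p(J+1))\rfloor$ consecutive groups of $J+1$ intervals. Discard the last interval of each group and all leftover intervals. Let $X_{gB}$ be $(Jp)^{-1/2}$ times the sum of the $\xi_{kB}$ retained in group $g$. The vectors $X_g$ are independent and identically distributed. Their components are uncorrelated, with covariances $\Sigma_B$. By convexity,
$$\mathbb E\psi_{n'}(\|X_{gB}\|^2)\le(n/n')(Jp)^2L_n=O(p^3L_n)\to0.$$
The last assertion of Lemma 7 thus applies to $S'_B=n'^{-1/2}\sum_gX_{gB}$. Moreover,
$$\|S_B\|^2-\tau_B=\frac{n'Jp}n\big(\|S'_B\|^2-\tau_B\big)+n^{-1}\sum_{(a,b)\in\mathcal P}Q_{ab},$$
where $\mathcal P$ consists of the pairs involving a discarded interval. Here $n'Jp/n\to J/(J+1)$ and $\limsup|\mathcal P|/N^2\le2/J$. Let $n\to\infty$ and then $J\to\infty$. Since $W_B-\tau_B$ has variance 2, (21) and Lemma 6 give the serial limit theorem. The second sentence of (i) follows from Theorem 2(i).

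(ii) Take $c$, $\nu$, $\theta_0$, and $B=\{1,\ldots,\nu\}$ as in the proof of Theorem 2. Since the rank is at least two, the Cauchy-Schwarz inequality for $\xi_1^{(1)}$ and $\xi_2^{(1)}$ is strict with positive probability. Hence
$$\sigma:=\big(\mathbb E|\langle\xi_1^{(1)},\xi_2^{(1)}\rangle|^{2\theta_0}\big)^{1/2}<\mathbb ED^{\theta_0}.$$
By taking $c$ closer to $\kappa$, one may assume $c\log\sigma<\theta_0-1$.

Consider the decomposition (16). The terms $\langle\xi_{kB},\xi_{lB}\rangle$ with $l-k\ge\nu$ are orthonormal, so they contribute $O_P(1)$ to $U$.

A term with $0<l-k<\nu$ is centered. It is a product of $\nu$ kernel values along the edges of a union of disjoint paths. Splitting the edges into two matchings and applying the Cauchy-Schwarz inequality bounds its absolute moment of order $\theta_0$ by $\sigma^\nu$. These terms fall into at most $2\nu^2$ classes of independent variables. By (6), each class satisfies (8) with $\ell\le n^{1-\theta_0}\sigma^\nu$, which decays as a power of $n$. Hence $U=O_P(1)$. If the serial limit theorem held, Lemma 8 would imply that $T$ is tight.

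Now cut $\{1,\ldots,n\}$ into intervals $I_a$ of length $\nu$, the last possibly shorter. Put
$$E_a=n^{-1}\sum_{k\in I_a}D_{kB},\qquad\tilde H(s)=\sum_a\mathbb Eh(sE_a).$$
Since $h$ is superadditive, $\tilde H(1)\ge H(1)$, which tends to infinity by (19). As in (17), uniformly for bounded $s\ge0$,
$$\sum_a\log\mathbb Ee^{-s(E_a-\mathbb EE_a)}=\tilde H(s)+O(\nu\tau_B^2/n)=\tilde H(s)+o(1).$$
The $E_a$ are increasing functions of the independent variables $\|\xi_k^{(1)}\|^2$, $k\ge1$. Harris's inequality gives
$$\log\mathbb Ee^{-sT}\ge\tilde H(s)-o(1).$$
They are also 1-dependent. Separating odd and even $a$ by the Cauchy-Schwarz inequality gives
$$\log\mathbb Ee^{-2sT}\le\tfrac12\tilde H(4s)+o(1)\le8\tilde H(s)+o(1).$$
Choose $s_n\to0$ with $\tilde H(s_n)=1$. Then $e^{-s_nT}$ tends to 1 in probability and is bounded in $L^2$, but its mean is at least $e-o(1)$. This contradiction completes the proof. ■
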